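# The Price of Obliviousness: Ellipsoids, Centroids, and Simplices on Infeasible Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamperski, Freund, and Todd call a method for $m$ linear inequalities in $n$ variables *oblivious* if it finds a solution or detects infeasibility without knowing which case holds. Their ellipsoid variant does so in $O(m^2\mathcal L)$ iterations, where $\mathcal L$ is the logarithm of a condition number. We ask how much the infeasible case costs the classical volume-reducing methods when they cut with the most violated constraint. There are three different answers. The standard deep-cut ellipsoid algorithm pays nothing: it stops in $O(n^2\mathcal L)$ iterations in both cases. The center-of-gravity method pays a factor of $n$: for large $\mathcal L$ its worst case rises from $O(n\mathcal L)$ to $\Theta(n^2\mathcal L)$, and no other affine-invariant choice of center does better. The simplices method of Yamnitsky and Levin, with the volume-minimizing step, has no bound at all in terms of $m$, $n$, and $\mathcal L$.

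## 1 Introduction, preliminaries, and summary of results

Let $\mathcal P$ be the solution set of a system of $m$ inequalities in $n\ge2$ variables,
$$(P):\quad A^\top x\le u .$$
A cutting-plane method encloses $\mathcal P$ in convex bodies of shrinking volume. If $\mathcal P$ contains a ball, the process must end. If $\mathcal P$ is empty, small volume proves nothing in the real number model, which we use throughout.

The Oblivious Ellipsoid Algorithm (OEA) of Lamperski, Freund, and Todd [8] handles both cases by taking steps suited to dimension $m$ instead of $n$. Its iteration bound has the factor $mn$ when $(P)$ is feasible and $m^2$ when it is not, against $n^2$ for the standard algorithm on feasible systems. This suggests that obliviousness has a price, and that the price can be measured for other methods too.

**Question 1 (Price of Obliviousness).** Run a classical volume-reducing method with the most violated constraint as the cut, and stop when the current body misses that constraint. How many more iterations are needed on infeasible systems than on equally conditioned feasible ones?

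We use the condition measure of [8],
$$\tau:=\Big|\min_x\max_i\,(a_i^\top x-u_i)\Big| .$$

**Assumption 1.1.** The columns $a_i$ of $A$ are unit vectors that positively span $\mathbb R^n$, and $\tau>0$.

If $(P)$ is feasible, then $\mathcal P$ contains a ball of radius $\tau$. If not, every point violates some constraint by at least $\tau$.

### 1.1 Schematic of the methods

**Algorithm 1.** *Input:* $(A,u)$ and a convex body $K_0\supseteq\mathcal P$. For $k=0,1,\dots$:

1. Compute the center $y_k$ of $K_k$. If $A^\top y_k\le u$, return $y_k$.
2. Choose $j$ maximizing $a_j^\top y_k-u_j$.
3. If $a_j^\top x\ge u_j$ on all of $K_k$, declare $(P)$ infeasible and stop.
4. Use constraint $j$ to construct $K_{k+1}\supseteq\mathcal P$.

Step 3 is correct because $\tau>0$. An iteration is *completed* if it produces $K_{k+1}$. We consider three families.

**Ellipsoid methods.** Each $K_k$ is an ellipsoid. The *standard* algorithm takes the smallest ellipsoid containing $K_k\cap\{a_j^\top x\le u_j\}$.

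**Polyhedral methods.** Here $K_0$ is a polytope, $K_{k+1}=K_k\cap\{a_j^\top x\le u_j\}$, and $y_k=c(K_k)$. The rule $c$ is *affine-invariant* if it commutes with invertible affine maps. Examples are the center of gravity and the center of the largest inscribed ellipsoid [13]. By symmetry, every such rule sends a simplex to the average of its vertices.

**The simplices method** [16]. Here $K_k$ is a simplex and $y_k$ is the average of its vertices $v_i$. Let $s(x)=u_j-a_j^\top x$, and let the *apex* $v_r$ be a vertex maximizing $s$. The apex is kept, and the other vertices move to
$$v_i^+=v_r+\frac{v_i-v_r}{1-th_i},\qquad h_i:=\frac{s(v_i)}{s(v_r)} .\tag{1}$$
The step $t\in[0,1]$ must keep the denominators positive. We take the step that minimizes the new volume, so $t$ maximizes $\sum_{i\ne r}\ln(1-th_i)$. We will also use the fact that if $h_i\le0$ for all $i\neq r$, then (1) with $t=1$ gives exactly $K_k\cap\{s\ge0\}$.

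### 1.2 Summary of main results

Let $K_0$ lie in a ball of radius $R$, and put $\mathcal L=\ln(R/\tau)$. For OEA, take $R=\|u-\ell\|$, where $\ell$ is the initial vector of lower bounds. Table 1 gives the answer to Question 1.

| Method | $(P)$ feasible | $(P)$ infeasible |
|---|---|---|
| OEA, as analyzed in [8] | $O(mn(\mathcal L+\ln\frac1\rho))$ | $O(m^2\mathcal L)$ |
| OEA (Corollary 2.1) | $O(mn\mathcal L)$ | $O(mn\mathcal L)$ |
| Standard ellipsoid (Theorem 2.1) | $O(n^2\mathcal L)$ | $O(n^2\mathcal L)$ |
| Center of gravity (Theorems 3.1, 3.2) | $O(n\mathcal L)$ | $\Theta(n^2\mathcal L)$ |
| Any affine-invariant center (Theorem 3.2) | depends on the rule | $\Omega(n^2\mathcal L)$ |
| Simplices (Theorem 4.1) | $O(n^3\mathcal L)$ | no bound |

*Table 1: Worst-case iteration counts for $\mathcal L\ge32n$. Here $\rho$ is the distance to unboundedness of [8]. The feasible-case bounds below the second row are classical.*

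Thus the shortened step of OEA is unnecessary. Moreover, on infeasible systems no affine-invariant polyhedral method beats the ellipsoid algorithm by more than a constant factor in the worst case, even though it keeps every cut exactly.

The negative results concern Algorithm 1 and not the difficulty of $(P)$; see Remark 3.1. We do not treat the simplices method with a fixed step, or the steps of [15] that decrease the weight of a satisfied constraint.

### 1.3 Literature review

Burrell and Todd [2] introduced the ellipsoid representation on which OEA rests. Todd [15] improved both OEA and the standard algorithm in that representation. His potential functions for the infeasible case are, as in [8], products of $m$ terms.

For *central* cuts, the ellipsoid is known to become thin along some cut direction within $O(n^2\ln(nR/\tau))$ iterations. See Cohen, Lobel, and Paes Leme [3] and Dadush, Végh, and Zambelli [4, Theorem 6.12]. Related arguments go back to Shor [12]. They rely on controlling how thin the ellipsoid can get, whereas one deep cut can shrink every axis by an arbitrary factor. Theorem 2.1 covers deep cuts, two-sided cuts, and OEA.

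Certificates can also be recovered by post-processing a cutting-plane run [4, 5, 11]. So our contribution is to the analysis of the methods above, and we claim no new running time for linear programming in general.

Our potential functions are modeled on the volume of an inflated body, which Liu, Paes Leme, and Schneider [7] use in contextual search. In that setting, Lobel, Paes Leme, and Vladu [9, Theorem 8.3] proved a lower bound quadratic in $n$ for central cuts through the centroid. Their mechanism, which we also use, is that volume can be lost in directions that are already thin. Their adversary chooses directions freely. In Theorem 3.2, every cut must be the most violated constraint of one fixed system, and must be violated by at least $\tau$.

Bartels [1] studied the bit complexity of the simplices method. Its behavior on infeasible systems is noted in [8, Section 1.3] as unstudied.

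### 1.4 Organization

Sections 2, 3, and 4 treat ellipsoids, polytopes, and simplices. The lemmas are proved in the appendix.

### 1.5 Notation

We write $\mathbb B$ for the Euclidean unit ball, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\preceq$ for the semidefinite order. An ellipsoid is written $\{x:(x-y)^\top G^{-1}(x-y)\le1\}$, and its *slab radii* are $\gamma_i=(a_i^\top Ga_i)^{1/2}$.

## 2 Computational guarantees for ellipsoid methods

Let $p\ge n$. Call an update $G\to G_+$ on constraint $j$ *$p$-admissible* if, for some $s\in[1/p,1)$,
$$G_+\preceq\frac n{n-s}\left(G-\frac{2s}{1+s}\,\frac{Ga_ja_j^\top G}{\gamma_j^2}\right).\tag{2}$$

**Lemma 2.1 (Admissible updates).**

(a) An update $G_+^{-1}=\alpha\big(G^{-1}+\frac2{(p-1)\gamma_j^2}a_ja_j^\top\big)$ with $\alpha\ge1-p^{-2}$ is $p$-admissible.

(b) Let $a_j^\top y-\gamma_j\le\tilde\ell<u_j\le a_j^\top y$ and $\mu\ge0$. For $\delta>-\gamma_j^{-2}$, let $E_\delta$ be the set of $x$ satisfying
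$$(x-y)^\top G^{-1}(x-y)+(a_j^\top x-u_j)\big(\delta(a_j^\top x-\tilde\ell)-\mu\big)\le1 .$$
If $\delta$ minimizes the volume of $E_\delta$ over an interval containing $[0,\infty)$, then the update to $E_\delta$ is $n$-admissible.

With $\mu=0$, part (b) describes the smallest ellipsoid containing the part of the current one where $\tilde\ell\le a_j^\top x\le u_j$; see [14]. The choice $\tilde\ell=a_j^\top y-\gamma_j$ is the standard deep cut.

Part (b) also covers the Burrell–Todd step. There the ellipsoid is $\{x:\sum_i d_i(a_i^\top x-\ell_i)(a_i^\top x-u_i)\le0\}$. One raises $\ell_j$ to some $\tilde\ell\ge\max\{\ell_j,a_j^\top y-\gamma_j\}$ and then optimizes $d_j$. After $d$ is scaled so that $G^{-1}=\sum_id_ia_ia_i^\top$, this is the case $\mu=d_j(\tilde\ell-\ell_j)$.

Our potential is $\det(G+M)$ for a small fixed matrix $M$. It ignores the shrinking of axes that are already short.

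**Lemma 2.2 (Potential function decrease).** Let $0<\eta<1/8$, and let $M\succ0$ satisfy $a_j^\top Ma_j\le\frac\eta{1-\eta}\gamma_j^2$. Then every $p$-admissible update on constraint $j$ satisfies
$$\det(G_++M)\le\frac{p+8\eta}{p+1}\,\det(G+M).$$

**Theorem 2.1.** *Consider an ellipsoid method whose updates are $p$-admissible, and let $\Gamma$ be the largest slab radius of $K_0$. If $\Gamma<\tau$, no iteration is completed. Otherwise, whether or not $(P)$ is feasible, the number of completed iterations is at most*
$$\min\left\{4n(p+1)\ln\frac{4\Gamma}\tau,\ \ 2n(p+1)\ln\frac{5\sqrt{p+1}\,\Gamma}\tau\right\}.$$
*In particular, this holds with $p=n$ for the standard algorithm.*

*Proof.* In every completed iteration, $\gamma_j\ge\tau$. If $(P)$ is feasible, this is because the ellipsoid contains a ball of radius $\tau$. If not, it is because Step 3 did not stop, so $\gamma_j\ge a_j^\top y-u_j\ge\tau$. This proves the first assertion.

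Now let $\Gamma\ge\tau$ and $M=\frac\eta{1-\eta}(\tau/\Gamma)^2G_0$. Lemma 2.2 applies in every completed iteration. After $k$ of them,
$$1\le\frac{\det(G_k+M)}{\det M}\le\left(\frac{p+8\eta}{p+1}\right)^k\left(\frac{\Gamma^2}{\eta\tau^2}\right)^n .$$
Put $z=1/(p+1)$. For $\eta=1/16$ the contraction factor is $1-z/2\le e^{-z/2}$. For $\eta=z/24$ it is $1-z+z^2/3\le e^{-z}$. Taking logarithms gives the two bounds. ∎

For $p=n$, the second bound has the same leading term $2n(n+1)\ln(1/\tau)$ as the classical bound for feasible systems.

Let OEA($p$) denote OEA with $m$ replaced by $p\ge n$ in Steps 5 and 6 of its update, Procedure 3 of [8]. Thus OEA($m$) is OEA itself. By [8, Lemma 6.2 and Theorem 6.1], this update keeps the lower bounds certified and has the form in Lemma 2.1(a). The proofs of those two results use $m$ only as a number greater than 1, so they hold for OEA($p$). With initial weights $d=\mathbf 1$, we have $\Gamma\le\|u-\ell\|/2$ by [8, Proposition 7.1 and the proof of Theorem 7.1].

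**Corollary 2.1.** *Started from $d=\mathbf 1$ and certified lower bounds $\ell$, OEA($p$) returns either a solution of $(P)$ or a vector $\lambda\ge0$ with $A\lambda=0$ and $u^\top\lambda<0$. It completes at most*
$$4n(p+1)\ln\max\{1,\,2\|u-\ell\|/\tau\}$$
*iterations.*

If the certificate is assembled at the end, as in [8, Section 8.2], an iteration costs $O(mn)$ operations. Then OEA($n$) needs $O(m^2+mn^3\mathcal L)$ operations in total, in place of the $O(m^3n\mathcal L)$ obtained there.

## 3 Computational guarantees for polyhedral methods

Grünbaum's theorem [6] says that a halfspace whose interior excludes the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. This gives the bound $2.2\,n\mathcal L$ for the center-of-gravity method on feasible systems. From now on $(P)$ is infeasible.

### 3.1 An upper bound

**Lemma 3.1 (Inflated volume decrease).** Let $N=\lceil20n\ln n\rceil$ and $\varepsilon=\tau/(4n^2)$. If $N$ consecutive iterations of the center-of-gravity method take $K$ to $K'$, then
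$$\operatorname{vol}(K'+\varepsilon\mathbb B)\le\tfrac1n\operatorname{vol}(K+\varepsilon\mathbb B).$$

**Theorem 3.1.** *If $(P)$ is infeasible, the center-of-gravity method completes at most $21n^2\ln(1+4n^2R/\tau)+21n\ln n$ iterations.*

*Proof.* Each body $K_k+\varepsilon\mathbb B$ contains a ball of radius $\varepsilon$ and lies in a ball of radius $R+\varepsilon$. By Lemma 3.1, there are at most $n\ln(1+R/\varepsilon)/\ln n$ full groups of $N$ iterations. Finally, $N\le21n\ln n$. ∎

### 3.2 A matching lower bound

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. For all $n\ge20$ and $\mathcal L\ge32\ln n$, there is an infeasible system satisfying Assumption 1.1, with a simplex $K_0$ defined by $n+1$ of its inequalities, such that $\ln(R/\tau)\le\mathcal L$ and every affine-invariant polyhedral method completes at least*
$$c_0\,n\mathcal L\min\{n,\mathcal L\}$$
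*iterations.*

In our construction every $K_k$ is a simplex, so all these methods make the same run. Suppose that $W$ vertices are treated as one cluster. Moving the cluster a fraction of about $2/W$ of the way toward another vertex is enough to cut off the center. This is very slow progress.

The difficulty is to make such cuts the most violated ones. Nearly parallel cuts can be selected one after another only if their violations decay geometrically, which would soon exhaust the range between $R$ and $\tau$. We therefore tilt the cuts from time to time so that older centers satisfy them. This allows the violations to be reset.

Identify $\mathbb R^n$ with the hyperplane $\{x\in\mathbb R^{n+1}:\sum_i x_i=n+1\}$. Let $K_0$ be its nonnegative part, with vertices $v_i=(n+1)e_i$, and take $R=n+1$. Fix integers $B\ge1$ and $1\le q\le n/10$, and a number $\eta\in[0,1]$.

**A phase of weight $W$.** Let $n/2\le W\le n-1$. The phase maintains three linear forms, initially
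$$X=x_1+\dots+x_W,\qquad Y=x_{W+1},\qquad Z=x_{W+2}.$$
Each step defines a cut $b\ge0$ and updates the forms.

| Type | $b$ | New $(X,Y,Z)$ | Apex |
|---|---|---|---|
| I | $Z-3X$ | $(4X,\ Y,\ b)$ | $v_{W+2}$ |
| II | $Y-Z-2X/W$ | $((1+2/W)X,\ b,\ 2Z)$ | $v_{W+1}$ |
| III | $Y-2X/W$ | $((1+2/W)X,\ b,\ Z)$ | $v_{W+1}$ |

A *block* is one step of type I, one of type II, and $q-1$ of type III. A phase is $B$ blocks followed by the *closing cut* $b=\eta Z-3X$, with apex $v_{W+2}$.

Suppose that initially $v_1,\dots,v_W$ lie in the face $F_W=\{x\in K_0:x_i=0\text{ for }i>W\}$ and the other vertices have not moved. Then $(X,Y,Z)/(n+1)$ equals $(1,0,0)$ at $v_1,\dots,v_W$, equals $(0,1,0)$ at $v_{W+1}$, equals $(0,0,1)$ at $v_{W+2}$, and vanishes at the remaining vertices. Applying (1) with $s=b$ and $t=1$ preserves this description for the updated forms, even if some of the points coincide. So the current forms always take the values $(W,1,1)$ at the average of the vertices.

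We give each cut a weight $\omega$. The $i$th cut of type II or III in a block has weight $8^{-i}$. The type I cut of block $h$ has weight $8^{-q}32^{-h}/n$. The closing cut has this weight with $h=B+1$, which we call $\omega_{\min}$.

**Lemma 3.2 (One phase).** Let $b_j$ and $\omega_j$ be the cut and weight of step $j$. Let $y_j$ be a point at which the forms current at step $j$ equal $(W,1,1)$.

(a) For $\eta=0$, we have $b_j(y_j)\le-1$, and $-\omega_kb_k(y_j)<-\omega_jb_j(y_j)$ for all $k>j$.

(b) Every coefficient of every $b_k$ is at most $4\cdot8^B$ in absolute value. The form $X$ is always its initial value times a factor in $[1,6^B]$.

*Proof of Theorem 3.2.* Take $B=\lfloor\mathcal L/16\rfloor$ and $q=\min\{B,\lfloor n/10\rfloor\}$. For $p=0,\dots,\lfloor n/5\rfloor$, let $W_p=\lceil n/2\rceil+2p$ and $X_p=x_1+\dots+x_{W_p}$. Then $W_p\le n-1$. For $p\ge1$, let $T_p$ be $X_{p-1}$ scaled to have a unit gradient in the hyperplane. Put
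$$\mu=\frac{48^{-B}}{8(n+1)},\qquad\tau_0=\frac{\mu\,\omega_{\min}}8 .$$

*The system.* For a small $\eta>0$, take the following inequalities, each with a unit normal.

- The $n+1$ facets of $K_0$.
- Phase 0, which is only the closing cut of weight $W_0$. We write it as $s_0\ge0$.
- For each $p\ge1$ and each cut $b_k$ of a phase of weight $W_p$, the inequality
$$s_k:=\mu\omega_kb_k+\zeta_kT_p\ge0 .$$
By Lemma 3.2(b), the first term has gradient of norm at most $1/2$. So some $\zeta_k\in[1/2,3/2]$ makes the gradient of $s_k$ a unit vector.
- The inequality $T_1\ge4\tau_0$.

The facets of $K_0$ ensure that the normals positively span. As $\eta\to0$, we have $s_0+T_1\to0$ uniformly on bounded sets. Points that violate the facets of $K_0$ by at most 1 form a bounded set. Hence, for small $\eta$, the system is infeasible and $\tau\ge\tau_0$. Since $q\le B$ and $B\ge\ln n$,
$$\ln(R/\tau)\le\ln\big(2048\,n(n+1)^2\,8^q\,1536^B\big)\le16B\le\mathcal L .$$

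*The bodies.* Apply the cuts $s_k\ge0$ in order. We claim that, for small $\eta$, each body is a simplex, and that as $\eta\to0$ its vertices converge to points that move as in the description of a phase.

Consider the closing cut of phase $p-1$. The slack of its apex is positive and of order $\eta$, while the slacks of $v_1,\dots,v_{W_{p-1}}$ have negative limits. By (1), these vertices converge to the apex, at which $X_{p-1}=0$. Thus $T_p\to0$ on the resulting simplex and on all later ones. The first $W_p$ vertices now lie in $F_{W_p}$, and the others have not moved.

During phase $p$, the vertices of index greater than $W_p$ stay in the face $x_1=\dots=x_{W_p}=0$. There $s_k$ equals $\mu\omega_kb_k$ exactly, so it is positive at the apex and nonpositive at the others. At $v_1,\dots,v_{W_p}$, the value of $s_k$ converges to that of $\mu\omega_kb_k$, which is negative. So (1) with $t=1$ gives the exact intersection, and the claim follows by induction.

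*The selection rule.* Let $y_j$ be the limiting center at step $j$. There are finitely many steps, so it suffices to show that $s_j\ge0$ is strictly the most violated constraint at $y_j$ in the limit. By Lemma 3.2(a), its violation is at least $\mu\omega_{\min}=8\tau_0$. For $j=0$ it is $T_1(\mathbf 1)\ge1$. We compare with the other constraints.

- The facets of $K_0$ and the earlier cuts hold at $y_j$.
- The inequality $T_1\ge4\tau_0$ is violated by at most $4\tau_0$.
- Later cuts of the same phase $p$ are violated less, by Lemma 3.2(a) and $T_p(y_j)=0$.
- Let $s_k$ belong to a later phase $p$. If step $j$ is in phase $p-1$, then $X_{p-1}(y_j)\ge6^{-B}W_{p-1}$ by Lemma 3.2(b). If it is earlier still, then $X_{p-1}(y_j)=W_{p-1}$. In both cases $T_p(y_j)\ge6^{-B}$. Also $|\mu\omega_kb_k|\le6^{-B}/16$ on $K_0$. Hence $s_k(y_j)>0$.

So the method makes all the listed cuts. There are at least $\lfloor n/5\rfloor B(q+1)$ of them. Since $\lfloor n/5\rfloor\ge n/6$, $B\ge\mathcal L/32$, and $q+1\ge\min\{n,\mathcal L\}/32$, the theorem follows. ∎

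**Remark 3.1.** The factor $n$ disappears if affine invariance is given up. Suppose $\tau$ is known, and query the center of gravity of $K_k+\tau\mathbb B$, in the spirit of [7]. The next inflated body lies in $\{a_j^\top x\le u_j+\tau\}$, whose interior excludes that center. Grünbaum's theorem then gives at most $2.2\,n\ln(1+R/\tau)$ iterations. Another remedy is to make shallower cuts and separately test the deep ones for consistency, as in [10, Proposition E.12].

## 4 A cycle for the simplices method

The simplices of (1) are not nested. Their volume can therefore shrink indefinitely while their projection on a plane moves periodically. Define
$$g_1=17x_1+116x_2-8466,\qquad g_2=50x_2-x_1-2400,$$
$$g_3=3000(x_1-2x_2),\qquad g_4=\tfrac1{10}(125x_2-64x_1),$$
and let $g_{i+4}(x_1,x_2)=g_i(x_2,x_1)$ for $i=1,\dots,4$.

**Lemma 4.1 (The cycle).** Apply the update of the simplices method, with the most violated of the inequalities $g_i\le0$, to the following 43 points in the plane: 41 copies of $c=(50,100)$, together with $v=(0,0)$ and $w=(48,0)$. The method selects $g_1,\dots,g_8$ in turn, and the points then return to their initial positions. At each step the selected inequality is the unique most violated one, its violation exceeds 342, and the apex has positive slack.

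The order of the selected constraints therefore repeats forever. The next theorem turns this into an example satisfying Assumption 1.1.

**Theorem 4.1.** *For every $N$ there is an infeasible system with $n=42$ and $m=50$ that satisfies Assumption 1.1, with a simplex $K_0$ defined by 43 of its inequalities, such that $R\le120$, $\tau\ge10^{-4}/2$, and the simplices method completes at least $N$ iterations.*

*Proof.* Use coordinates $(x_1,x_2,z_1,\dots,z_{40})$, and let $\varepsilon=10^{-4}$. Since $\varepsilon\|\nabla g_i\|<1$, there are $\zeta_i>0$ for which $\hat g_i=\varepsilon g_i+\zeta_iz_1$ has a unit gradient. For $0<\delta\le1/10$, take the 50 inequalities
$$\hat g_i\le0\ \ (i=1,\dots,8),\qquad z\ge0,\qquad z_1+\dots+z_{40}\le\delta x_2,\qquad z_1\le-\varepsilon,$$
with the one involving $\delta$ scaled to have a unit normal. The pair $z_1\ge0$, $z_1\le-\varepsilon$ gives infeasibility with $\tau\ge\varepsilon/2$.

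Let $K_0$ be defined by $\hat g_6\le0$, $\hat g_7\le0$, $z\ge0$, and $\sum_i z_i\le\delta x_2$. These imply $x_2\ge0$, $g_6\le0$, and $g_7\le0$, which define the triangle with vertices $c,v,w$. So $K_0$ is bounded, and it lies in $120\,\mathbb B$. It has nonempty interior and is given by 43 inequalities, so it is a simplex and the normals positively span. Two of its vertices are $(v,0)$ and $(w,0)$. The other 41 converge to $(c,0)$ as $\delta\to0$.

We claim that for each fixed $k$, the vertices of $K_k$ converge as $\delta\to0$ to the $k$th configuration of Lemma 4.1, placed in the plane $z=0$. Suppose this holds for $k$. In the limit, the inequality selected in the lemma is violated by more than $342\varepsilon$, and the other $\hat g_i$ are violated by strictly less. The inequality $z_1\le-\varepsilon$ is violated by $\varepsilon$, and the rest by zero. So for small $\delta$ the same constraint is selected, and Step 3 does not stop.

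The apex converges to the apex in the lemma; it does not matter which of the 41 clustered vertices is chosen. The step $t$ also converges, because it maximizes a concave function whose limit is strictly concave. By (1), the claim holds for $k+1$. It remains to take $\delta$ small enough for the first $N$ iterations. ∎

**Remark 4.1.** If the normals need not be unit vectors, one fixed system suffices. Take $g_1,\dots,g_8\le0$ together with $x_1\le-1$ and $x_1\ge1$. Start from any simplex in $\mathbb R^{42}$ whose vertices project to the points of Lemma 4.1. The last two inequalities are violated by at most 100 at every center, so the method never stops.

## Appendix A. Proofs of results

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* (a) The Sherman–Morrison formula gives
$$G_+=\alpha^{-1}\Big(G-\frac2{p+1}\,\frac{Ga_ja_j^\top G}{\gamma_j^2}\Big).$$
Take $s=1/p$. Then $2s/(1+s)=2/(p+1)$ and $\alpha^{-1}\le p/(p-s)\le n/(n-s)$.

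(b) Condition (2) is affine-invariant. So we may assume $y=0$, $G=I$, $a_j=e_1$, $u_j=-\alpha$, and $\tilde\ell=-\beta$, where $0\le\alpha<\beta\le1$. Put $v=(\beta-\alpha)/2$ and $\sigma=\delta/(1+\delta)$. Then $E_\delta=\{Q\le0\}$, where
$$Q(x)=\|x\|^2-1+(x_1+\alpha)\big(\delta(x_1+\beta)-\mu\big)=(1+\delta)(x_1+\alpha+r)^2+\sum_{i>1}x_i^2-\kappa .$$
Comparing linear terms, and then evaluating at $-\alpha e_1$, gives
$$r=\frac{\delta v-\alpha-\mu/2}{1+\delta},\qquad\kappa=1-\alpha^2+\frac{r^2}{1-\sigma}>0 .$$
Hence $G_+=\kappa(I-\sigma e_1e_1^\top)$, and the squared volume is proportional to $\kappa^n/(1+\delta)$.

Since $\kappa=-\min Q$, we have $d\kappa/d\delta=r(2v-r)$. The logarithmic derivative of the squared volume is therefore $nr(2v-r)/\kappa-(1-\sigma)$. This is negative for $\delta\le0$, because then $r\le0$. So the minimizer has $\delta>0$ and satisfies
$$nr(2v-r)=\kappa(1-\sigma).\tag{3}$$
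In particular $0<r\le\sigma v$.

Put $s=\sigma/(2-\sigma)$, so that $\sigma=2s/(1+s)$. Then $2v-r\ge r/s$, and (3) gives $r^2/(1-\sigma)\le s\kappa/n$. Thus $\kappa\le1+s\kappa/n$, that is, $\kappa\le n/(n-s)$.

It remains to show $s\ge1/n$, or equivalently $\sigma\ge2/(n+1)$. Write $r=\xi v$ with $0<\xi\le\sigma$. Since $1-\alpha^2\ge(1-\alpha)^2\ge4v^2$, equation (3) gives
$$2n\xi-(n+1)\xi^2\ge4(1-\sigma).$$
The left side increases for $\xi\le n/(n+1)$. If $\sigma<2/(n+1)$, the inequality therefore also holds at $\xi=\sigma$, where it reads $((n+1)\sigma-2)(\sigma-2)\le0$. Both factors are negative, a contradiction. ∎

*Proof of Lemma 2.2.* Write $a=a_j$, $\gamma=\gamma_j$, $\kappa=n/(n-s)\ge1$, and $\sigma=2s/(1+s)$. By (2),
$$G_++M\preceq\kappa\big(G+M-\sigma Gaa^\top G/\gamma^2\big).$$
The Cauchy–Schwarz inequality gives
$$\frac{a^\top G(G+M)^{-1}Ga}{\gamma^2}\ge\frac{\gamma^2}{a^\top(G+M)a}\ge1-\eta .$$
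Also $\kappa^n=(1-s/n)^{-n}\le(1-s/2)^{-2}$, since $n\ge2$. By the matrix determinant lemma,
$$\frac{\det(G_++M)}{\det(G+M)}\le\frac{1-\sigma(1-\eta)}{(1-s/2)^2}=\frac{1-s+2s\eta}{(1+s)(1-s/2)^2}\le\frac{1+8\eta s}{1+s}.$$
The last step uses $(1-s/2)^2\ge\max\{1-s,1/4\}$. The right side decreases in $s$, and $s\ge1/p$. ∎

### A.2 Proofs for Section 3

*Proof of Lemma 3.1.* Number the $N$ cuts $1,\dots,N$. Let $w_i$ and $w_i'$ be the widths of $K$ and $K'$ in direction $a_i$. The body $K$ contains a center that violates constraint $i$ by at least $\tau$, and also points that satisfy it. So $w_i\ge\tau$.

Some point of $K'$ has slack at least $w_i'$ in constraint $i$. The average $\bar x$ of these $N$ points has slack at least $w_i'/N$ in each constraint $i$. With $\theta=\min_iw_i'/(Nw_i)$, it follows that $\bar x+\theta(K-\bar x)\subseteq K'$. By Grünbaum's theorem,
$$\theta\le(1-1/e)^{N/n}\le n^{-9}.$$
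Since $2N\le n^7$, some $i$ has $w_i'/w_i\le1/(2n^2)$. For this $i$,
$$\frac{w_i'+2\varepsilon}{w_i+2\varepsilon}\le\frac1{n^2}.$$

Let $Q=K+\varepsilon\mathbb B$. Any section of $Q$ orthogonal to $a_i$ is the base of a double cone in $Q$ of total height $w_i+2\varepsilon$. Its $(n-1)$-volume is thus at most $n\operatorname{vol}(Q)/(w_i+2\varepsilon)$. The body $K'+\varepsilon\mathbb B$ lies in $Q$ and in a slab of width $w_i'+2\varepsilon$ orthogonal to $a_i$. Integrating over the slab gives the result. ∎

*Proof of Lemma 3.2.* Every update preserves $X+Y+Z$. Since $q\le W/5$, we have $(1+2/W)^q\le e^{2/5}<3/2$. So a block multiplies $X$ by at most 6, and it replaces $Z$ by $2(Z-3X)$. Consequently:

$(*)$ Over a block, or any part of one, $\max\{|X|,|Z|\}$ grows by a factor of at most 8.

This holds for the values of the forms at a point, and also for each of their coefficients.

(b) The coefficients of $X$ and $Z$ are at most $8^B$ in absolute value. Since $X+Y+Z$ is preserved, those of $Y$ are at most $1+2\cdot8^B$. Each cut is an updated $Y$, an updated $Z$, or $\eta Z-3X$. This proves (b).

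(a) The value $b_j(y_j)$ is $1-3W$, $-2$, $-1$, or $-3W$ for types I, II, III, and the closing cut, respectively. Now follow the values of the forms at the fixed point $y_j$ as the phase continues. They always satisfy $X\ge W$ and $X+Y+Z=W+2$. There are three cases for a later step $k$.

*Case 1: step $k$ has type II or III, and step $j$ is at or before the type I step of its block.* Just before any type I step from step $j$ onward, we have $Z\le2$ at $y_j$. Indeed, $Z$ stays in $\{1,2\}$ until the first such step and is negative afterward. Let $(X,Y,Z)$ be the values just before the type I step of the block of $k$. Then
$$Y-Z=W+2-X-2Z\ge-X .$$
If $k$ is the $i$th step of type II or III in that block, then
$$b_k(y_j)=Y-(Z-3X)-4X\big((1+2/W)^i-1\big)\ge-X+3X-2X=0 .$$

*Case 2: both steps have type II or III and lie in the same block.* Put $r=k-j$. Each step after $j$ lowers $Y$ by $2X/W\le3$. Hence
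$$-b_k(y_j)\le(1+3r)|b_j(y_j)|<8^r|b_j(y_j)|,$$
while $\omega_k=8^{-r}\omega_j$.

*Case 3: step $k$ is the type I step of block $h$, or the closing cut with $h=B+1$.* Then step $j$ lies in a block $h'<h$. By $(*)$, $|b_k(y_j)|\le4W8^{h-h'}$, so
$$\omega_k|b_k(y_j)|\le W\,8^{-q}32^{-h'}/n .$$
If step $j$ has type I, then $-\omega_jb_j(y_j)=(3W-1)8^{-q}32^{-h'}/n$. Otherwise $-\omega_jb_j(y_j)\ge8^{-q}$. Both values are strictly larger. ∎

### A.3 Proofs for Section 4

*Proof of Lemma 4.1.* The first four steps produce the following configurations. The center is $y=(41c+v+w)/43$.

| Step | $c$ | $v$ | $w$ | $43y$ |
|---|---|---|---|---|
| 1 | $(50,100)$ | $(0,0)$ | $(48,0)$ | $(2098,4100)$ |
| 2 | $(34,68)$ | $(0,0)$ | $(498,0)$ | $(1892,2788)$ |
| 3 | $(150,51)$ | $(-2400,0)$ | $(498,0)$ | $(4248,2091)$ |
| 4 | $(100,50)$ | $(-2400,0)$ | $(0,0)$ | $(1700,2050)$ |
| 5 | $(100,50)$ | $(0,48)$ | $(0,0)$ | |

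The next table lists all positive values of $43g_i(y)$. It also gives the slacks of the selected inequality at $(c,v,w)$, up to a positive factor.

| Step | Selected | Other violated inequalities | Slacks | Apex |
|---|---|---|---|---|
| 1 | $g_1$: 147228 | $g_2$: 99702; $g_4$: 37822.8 | $(-3984,\ 8466,\ 7650)$ | $v$ |
| 2 | $g_2$: 34308 | $g_4$: 22741.2; $g_8$: 5806.8 | $(-966,\ 2400,\ 2898)$ | $w$ |
| 3 | $g_3$: 198000 | $g_5$: 164277; $g_6$: 107109; $g_8$: 39717.6 | $(-48,\ 2400,\ -498)$ | $v$ |
| 4 | $g_4$: 14745 | $g_8$: 8130 | $(150,\ -153600,\ 0)$ | $c$ |

The smallest selected violation is $14745/43>342$.

In steps 1–3, the derivative of the concave function $\sum_{i\ne r}\ln(1-th_i)$ at $t=1$ is $\sum_{i\ne r}\big(1-(1-h_i)^{-1}\big)$. Its three values are
$$41\cdot\frac8{25}-\frac{75}8,\qquad\frac{41}4-\frac{2400}{498},\qquad\frac{41}{51}+\frac{498}{2898}.$$
All are positive, so $t=1$, and (1) gives the next row of the first table.

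In step 4, the apex is one copy of $c$, and the other 40 copies have $h_i=1$. The function to maximize is $40\ln(1-t)+\ln(1+1024t)$, so $t=3/128$. The copies of $c$ and the point $w$ stay fixed, and $v$ moves to $c+(v-c)/25=(0,48)$.

The fifth configuration is the first with the two coordinates exchanged. The system is invariant under this exchange, so the next four steps mirror the first four and restore the initial points. ∎

## References

[1] S. G. Bartels, *The complexity of Yamnitsky and Levin's simplices algorithm*, Technical Report 478, TU Berlin, 1995.

[2] B. P. Burrell and M. J. Todd, *The ellipsoid method generates dual variables*, Math. Oper. Res. 10 (1985).

[3] M. C. Cohen, I. Lobel, and R. Paes Leme, *Feature-based dynamic pricing*, Management Science 66 (2020).

[4] D. Dadush, L. A. Végh, and G. Zambelli, *On finding exact solutions of linear programs in the oracle model*, arXiv:2606.11820.

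[5] E. Gladin, A. Gasnikov, and P. Dvurechensky, *Accuracy certificates for convex minimization with inexact oracle*, J. Optim. Theory Appl. 204 (2025).

[6] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960).

[7] A. Liu, R. Paes Leme, and J. Schneider, *Optimal contextual pricing and extensions*, Proc. SODA, 2021.

[8] J. Lamperski, R. M. Freund, and M. J. Todd, *An oblivious ellipsoid algorithm for solving a system of (in)feasible linear inequalities*, arXiv:1910.03114.

[9] I. Lobel, R. Paes Leme, and A. Vladu, *Multidimensional binary search for contextual decision-making*, arXiv:1611.00829.

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910.

[11] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010).

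[12] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[13] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl. 37 (1988).

[14] M. J. Todd, *On minimum volume ellipsoids containing part of a given ellipsoid*, Math. Oper. Res. 7 (1982).

[15] M. J. Todd, *The ellipsoid method redux*, arXiv:2301.07632.

[16] B. Yamnitsky and L. A. Levin, *An old linear programming algorithm runs in polynomial time*, Proc. FOCS, 1982.
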